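# Maximal Rényi-2 Entanglement of Permutation-Symmetric States and the $E_8$ and Leech Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of entanglement over random pure states has a maximally entangled phase, in which the entanglement spectrum detaches from zero and eventually becomes flat. Nakata and Murao asked whether this phase survives permutation symmetry. We study this question, together with the largest entanglement that the symmetry allows, for $n\to\infty$ qudits of fixed dimension $d$ cut in a fixed ratio. We relate the purity of the reduced state to the Gaussian energy of lattices in $\mathbb R^{2(d-1)}$ and obtain three results. 1. For $d=5$ and $d=13$, the maximal Rényi-2 entanglement is given, up to $o(1)$, by the theta function of the $E_8$ lattice and of the Leech lattice, respectively, and one sequence of states is optimal for all ratios. 2. For qubits cut in half, the least purity is asymptotically between $1.1593$ and $1.1596$ times that of a flat spectrum. 3. For every $d$, the entanglement entropy stays a constant below its dimension bound, and at the balanced cut the spectrum of a state with bounded rescaled purity cannot detach from zero. In this sense the maximally entangled phase does not exist. The method also shows that no doubly periodic vortex state in the lowest Landau level improves on the Abrikosov ratio of the triangular lattice by more than $0.03\%$.

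## I. Introduction

A pure state chosen at random from a large bipartite Hilbert space is almost maximally entangled [1, 2]. The rare states that are more entangled than the typical one have a structure of their own. When a random state is conditioned on a sufficiently small purity, its entanglement spectrum moves away from zero, and it becomes flat as the purity approaches its minimum. This regime is called the *maximally entangled phase* [3, 4].

Many physical systems explore only an invariant subspace of a symmetry. Nakata and Murao [5] derived a concentration formula for such subspaces and showed that a random permutation-symmetric state comes within a constant of the entropy allowed by the dimension of its reduced state. Their numerics suggested a typical phase and a separable phase. They left open whether a maximally entangled phase exists, since such states are too rare to be sampled. Average entanglement is now known accurately in many symmetry sectors [6, 7], but averages do not locate the end of the distribution.

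That end is the subject of an older question: how entangled can a state of $n$ bosons be? Stockton, Geremia, Doherty and Mabuchi [8] found numerically that, for qubits, evenly spaced combs of Dicke states come within a constant of the dimension bound. Minimizing the purity is also the problem of finding the most anticoherent spin states, which has been treated numerically for small spins [9]; see Ref. [10] for a recent review of the geometry of such states. To our knowledge, the optimum at large $n$, for a cut in a fixed ratio, was not known in any local dimension.

Here we determine it in two local dimensions. Consider $n$ qudits of fixed dimension $d$, of which $k$ form the subsystem, and let $n\to\infty$ with $(n-k)/k\to y\ge1$. Rescale the purity so that a flat spectrum on the symmetric subspace of $k$ qudits has the value $1$. We prove that its minimum over all symmetric states converges to

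$$\sum_{x\in E_8}e^{-\pi y|x|^2}\quad(d=5),\qquad\qquad \sum_{x\in{\rm Leech}}e^{-\pi y|x|^2}\quad(d=13).$$

For qubits, the triangular lattice gives an upper bound, and we prove a lower bound that nearly matches it. We do not prove equality in that case. For every fixed $d$, we show that the spectrum cannot become flat and that, at the balanced cut, it reaches down to zero whenever the rescaled purity is bounded. This answers the question of Ref. [5] for permutation symmetry.

The main observation is that the equality of the purities on the two sides of a cut becomes, at large $n$, the Poisson summation formula in $\mathbb R^{2(d-1)}$. The linear programming bound of Cohn and Kumar [11] for the energy of point configurations then applies to quantum states. Its sharpness in dimensions $8$ and $24$ is a theorem of Cohn, Kumar, Miller, Radchenko and Viazovska [12], on which our exact values rest.

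Several ingredients have precedents. The equality of complementary purities underlies the quantum MacWilliams identities [13, 14]. Burchards [15] used a continuous-variable version of these identities to bound the distance of oscillator codes by sphere-packing methods, with $E_8$ and the Leech lattice as distinguished examples. The multipole expansion of the purity is known for qubits [16]. Our optimal states are multidimensional versions of the combs of Ref. [8], with a varying spacing and the quadratic phases of grid states [17].

Section II fixes the notation, and Section III recalls the phases without symmetry. Sections IV and V pass from states to self-dual measures and from lattices to states. The maximal entanglement is evaluated in Sections VI and VII, and the question of phases is treated in Section VIII. Section IX gives the application to vortex lattices, and Section X lists what remains to be done.

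## II. Preliminaries

We fix $d\ge2$ and put $g=d-1$. Positive constants $C$ and $c$ may change from line to line and never depend on $n$.

### A. Symmetric States and Rescaled Purity

Let $\mathcal H_k\subset(\mathbb C^d)^{\otimes k}$ be the symmetric subspace, $\Pi_k$ its projection, and $D_k=\binom{k+g}{g}$ its dimension. For a unit vector $|\phi\rangle\in\mathcal H_n$, the reduced state $\phi_k$ on $k$ qudits is supported on $\mathcal H_k$. Its *rescaled purity* is

$$R_k(\phi):=D_k\operatorname{Tr}\phi_k^2\ \ge1 .$$

The Rényi-2 entanglement entropy equals $\log D_k-\log R_k(\phi)$. We write $R^{\min}_{n,k}$ for the minimum of $R_k$ over the unit vectors of $\mathcal H_n$, and $S(\phi_k)$ for the von Neumann entropy. Since $\phi$ is pure,

$$R_{n-k}(\phi)=\frac{D_{n-k}}{D_k}R_k(\phi).\tag{1}$$

A *cut of ratio* $y\in(0,\infty)$ is a sequence $k=k(n)$ with $(n-k)/k\to y$.

### B. Coherent States and Multipoles

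Let $dz$ be the uniform probability measure on unit vectors $z\in\mathbb C^d$, and write $[z]=|z\rangle\langle z|$. Then $D_k\int[z]^{\otimes k}dz=\Pi_k$. The square-integrable functions of $[z]$ decompose into pairwise inequivalent irreducible $U(d)$-modules $W_0,W_1,\dots$. The module $W_l$ contains $e_l(z)=\langle z|E|z\rangle^l$, where $E=|1\rangle\langle2|$.

The integral operator with kernel $D_k|\langle w|z\rangle|^{2k}$, known as the Berezin transform [18], acts on $W_l$ as the scalar

$$\beta_l(k)=\prod_{i=1}^l\frac{k+1-i}{k+g+i},\tag{2}$$

which vanishes for $l>k$. To check this value, write

$$\int|\langle w|z\rangle|^{2k}e_l(z)\,dz=D_{k+l}^{-1}\operatorname{Tr}\bigl[\Pi_{k+l}([w]^{\otimes k}\otimes E^{\otimes l})\bigr]$$

and expand $\Pi_{k+l}$ as an average of permutations. Because $E^2=0$ and $\operatorname{Tr}E=0$, a permutation contributes only if it sends every copy of $E$ to a copy of $[w]$. For $l\le k$ there are $k!^2/(k-l)!$ such permutations, and each contributes $e_l(w)$. This gives Eq. (2).

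An operator $O$ on $\mathcal H_k$ is determined by the function $\operatorname{Tr}(O[z]^{\otimes k})$. By duality, it can be written as $O=\int P(z)[z]^{\otimes k}dz$ with $P=\sum_lP_l$ and $P_l\in W_l$. For any such representation,

$$D_k\operatorname{Tr}(O[z]^{\otimes k})=\sum_l\beta_l(k)P_l(z),\qquad D_k\operatorname{Tr}O^\dagger O=\sum_l\beta_l(k)\|P_l\|_2^2.\tag{3}$$

### C. Lattices and the Linear Programming Bound

On $\mathbb R^{2g}$ we use the Fourier transform $\hat F(\xi)=\int F(x)e^{-2\pi i\xi\cdot x}dx$. The Gaussian $G_y(x)=e^{-\pi y|x|^2}$ satisfies $\hat G_y=y^{-g}G_{1/y}$. The theta function of a lattice $\Lambda$ is $\Theta_\Lambda(y)=\sum_{x\in\Lambda}G_y(x)$.

A lattice is *symplectic* if it is isometric to

$$\Lambda_{X,Y}=\bigl\{\bigl(Y^{1/2}j,\ Y^{-1/2}(r+Xj)\bigr):j,r\in\mathbb Z^g\bigr\},$$

where $X$ and $Y$ are real symmetric $g\times g$ matrices and $Y>0$. Such a lattice has covolume one. We need three examples.

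- For $g=1$, the choice $X=1/2$, $Y=\sqrt3/2$ gives the triangular lattice $\triangle$.
- For $g=4$, take $X=Y=N/2$, where $N$ is the Cartan matrix of the root system $\mathsf D_4$. The squared length is $j^TNj+2j\cdot r+2r^TN^{-1}r$, which is always even. The lattice is therefore $E_8$.
- For $g=12$, the Leech lattice is symplectic, as shown by Conway and Sloane in the appendix to Ref. [19].

The following is the sharpness statement by which Ref. [12] proves universal optimality.

**Theorem 1** (Ref. [12]). *Let $\Lambda$ be $E_8\subset\mathbb R^8$ or the Leech lattice in $\mathbb R^{24}$, with covolume one. For every $y>0$ there is a real radial Schwartz function $F$ such that*

$$F\le G_y,\qquad \hat F\ge0,\qquad \hat F(0)-F(0)=\Theta_\Lambda(y)-1.\tag{4}$$

## III. Entanglement Phases without Symmetry

Consider a Haar random state on $\mathbb C^D\otimes\mathbb C^D$, and multiply its reduced state by $D$. For large $D$, its rescaled purity is typically $2$. If the rescaled purity is conditioned to equal $s\in(1,5/4)$, the eigenvalues follow a semicircle law with center $1$ and radius $2\sqrt{s-1}$ [3, 4]. This is the maximally entangled phase. It ends at $s=5/4$, where the support touches zero. Thus it has two characteristic features: the spectrum is separated from zero, and it can be made as flat as we like.

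For a Haar random state in $\mathcal H_n$, the average purity computed in Ref. [5] gives, along a cut of ratio $y$,

$$\mathbb E\,R_k=\frac{D_n}{D_n+1}\Bigl(1+\frac{D_k}{D_{n-k}}\Bigr)\longrightarrow1+y^{-g}.\tag{5}$$

The limit is the integral of $G_y$ against the measure $\delta_0+dx$ on $\mathbb R^{2g}$, which is its own Fourier transform. We next show that a representation of this kind holds for all sequences of symmetric states with bounded rescaled purity.

## IV. The Theta Function of a Symmetric State

**Theorem 2.** *Let $|\phi^{(n)}\rangle\in\mathcal H_n$ be unit vectors, given for infinitely many $n$, whose rescaled purity is bounded along one cut of some ratio $y_0\in(0,\infty)$. After passing to a subsequence, there is a positive, rotation-invariant, tempered measure $\mu$ on $\mathbb R^{2g}$ such that*

$$\mu\ge\delta_0,\qquad\hat\mu=\mu,$$

*and, along every cut of every ratio $y\in(0,\infty)$,*

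$$R_k(\phi^{(n)})\longrightarrow\int G_y\,d\mu .\tag{6}$$

*Proof.* We first treat a single state. Write $|\phi\rangle\langle\phi|=\int P(z)[z]^{\otimes n}dz$ with $P=\sum_{l\le n}P_l$. The trace condition gives $P_0=1$. Taking a partial trace, we have $\phi_k=\int P(z)[z]^{\otimes k}dz$ with the same function $P$. Put $w_l=\beta_l(n)\|P_l\|_2^2\ge0$. By Eq. (3),

$$R_k(\phi)=\sum_{l=0}^nw_l\frac{\beta_l(k)}{\beta_l(n)},\qquad w_0=1,\qquad\sum_lw_l=D_n,\tag{7}$$

where the last identity is the case $k=n$. Each factor in Eq. (2) increases with $k$. Hence $R_k$ is nondecreasing in $k$, and $\beta_l(k)/\beta_l(n)$ is nonincreasing in $l$.

Fix $\epsilon>0$. Expanding the logarithm of Eq. (2) gives $\ln\beta_l(k)=-l(l+g)/k+O(l^3/k^2)$. Therefore

$$\beta_l(k)=(1+o(1))\,e^{-l^2/k}\qquad(l\le n^{3/5},\ \ \epsilon n\le k\le n),\tag{8}$$

uniformly in this range. Define

$$\Theta_\phi(y):=\sum_lw_l\,e^{-yl^2/n}.$$

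Suppose that $\epsilon n\le k\le(1-\epsilon)n$. By monotonicity in $l$, the terms with $l>n^{3/5}$ contribute at most $CD_ne^{-cn^{1/5}}=o(1)$ to $R_k(\phi)$ and to $\Theta_\phi((n-k)/k)$. Both sums are at least $1$. Since $1/k-1/n=(n-k)/(kn)$, we obtain

$$R_k(\phi)=(1+o(1))\,\Theta_\phi\Bigl(\frac{n-k}{k}\Bigr),\tag{9}$$

uniformly in $\phi$ and in $\epsilon n\le k\le(1-\epsilon)n$.

Now consider the sequence $\phi^{(n)}$, and write $\Theta_n=\Theta_{\phi^{(n)}}$. For small $\epsilon$, the hypothesis and monotonicity bound $R_{\lfloor\epsilon n\rfloor}$. Equation (1) then bounds $R_{n-\lfloor\epsilon n\rfloor}$. By Eq. (9), and since $\Theta_n$ is nonincreasing, $\Theta_n(y)$ is bounded in $n$ for every $y>0$.

Let $\mu_n$ be the measure on $\mathbb R^{2g}$ that spreads the mass $w_l$ uniformly over the sphere of radius $l/\sqrt{\pi n}$, for each $l$. Then $\mu_n\ge\delta_0$ and $\Theta_n(y)=\int G_y\,d\mu_n$. These measures are uniformly bounded on compact sets, so a subsequence converges vaguely to a rotation-invariant measure $\mu\ge\delta_0$. The tail estimate

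$$\int_{|x|>r}G_y\,d\mu_n\le e^{-\pi yr^2/2}\,\Theta_n(y/2)$$

shows that $\Theta_n(y)\to\Theta(y):=\int G_y\,d\mu<\infty$. The convergence is locally uniform, because the functions are monotone and the limit is continuous. Together with Eq. (9), this proves Eq. (6).

Since $D_{n-k}/D_k\to y^g$, Eq. (1) becomes

$$\Theta(1/y)=y^g\,\Theta(y).\tag{10}$$

For $r\ge1$, the ball of radius $r$ thus has measure at most $e^\pi\Theta(r^{-2})\le e^\pi r^{2g}\Theta(1)$, so $\mu$ is tempered. Equation (10) says that the distribution $\hat\mu-\mu$ annihilates every $G_y$. Differentiating at $y=1$, it annihilates every $|x|^{2j}G_1$. By rotation invariance it annihilates every polynomial multiple of $G_1$. These are dense in the Schwartz space, so $\hat\mu=\mu$. $\square$

## V. Symmetric States from Lattices

The rotational average of the counting measure of a symplectic lattice has the properties listed in Theorem 2. We now show that its theta function does arise from symmetric states.

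**Theorem 3.** *For every symplectic lattice $\Lambda\subset\mathbb R^{2g}$, there are unit vectors $|\phi^{(n)}\rangle\in\mathcal H_n$ such that $R_k(\phi^{(n)})\to\Theta_\Lambda(y)$ along every cut of every ratio $y\in(0,\infty)$.*

*Proof.* Let $\Lambda=\Lambda_{X,Y}$. Label the occupation-number basis of $\mathcal H_n$ by $m=(m_1,\dots,m_g)$, with $m_d=n-\sum_{i\le g}m_i$. Across the cut,

$$|m\rangle=\sum_a\sqrt{H(a|m)}\;|a\rangle\otimes|m-a\rangle,\qquad H(a|m)=\binom nk^{-1}\prod_{i=1}^d\binom{m_i}{a_i},$$

where $a_d=k-\sum_{i\le g}a_i$.

Put $f=k/n$, $s=nf(1-f)$, $p=m/n$, and $\xi=a-fm\in\mathbb R^g$. Let $M_p$ be the $g\times g$ matrix with entries $\delta_{ij}/p_i+1/p_d$, so that $\det M_p=1/(p_1\cdots p_d)$. We use two estimates, both uniform for $p$ in a compact subset of the open simplex:

$$H(a|m)\le Cn^{-g/2}e^{-c|\xi|^2/n}\qquad\text{for all }a,\tag{11}$$

$$H(a|m)=(1+o(1))\frac{\sqrt{\det M_p}}{(2\pi s)^{g/2}}\,e^{-\xi^TM_p\xi/2s}\qquad\text{for }\xi=O(\sqrt n).\tag{12}$$

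They follow from the Gaussian bound and the local limit theorem for the binomial law $b(a;m)=\binom maf^a(1-f)^{m-a}$, because $H(a|m)=\prod_ib(a_i;m_i)/b(k;n)$.

Choose finitely many disjoint closed cubes $\Omega_\alpha$ in the open simplex, with centers $p_\alpha$ and total volume $V$. Define

$$L_\alpha=\sqrt{4\pi}\,M_{p_\alpha}^{-1/2}Y^{1/2},\qquad Y_\alpha(p)=\frac{L_\alpha^TM_pL_\alpha}{4\pi},$$

so that $Y_\alpha(p_\alpha)=Y$. Let $K_\alpha$ be the integer matrix obtained by rounding the entries of $\sqrt nL_\alpha$. It is invertible for large $n$. Our vector is $|\phi\rangle=\sum_mc_m|m\rangle$, where

$$c_m=\Bigl(\frac{|\det K_\alpha|}{Vn^g}\Bigr)^{1/2}e^{i\pi j^TXj}\qquad\text{if }m=K_\alpha j\in n\Omega_\alpha,\ \ j\in\mathbb Z^g,\tag{13}$$

and $c_m=0$ otherwise. The points $m/n$ have spacing $O(n^{-1/2})$. Hence the measure $\sum_m|c_m|^2\delta_{m/n}$ converges to the uniform probability measure on $\bigcup_\alpha\Omega_\alpha$. In particular $\langle\phi|\phi\rangle\to1$, and normalization does not affect the limits below.

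Expanding the purity gives

$$\operatorname{Tr}\phi_k^2=\sum_{m,u,v}c_m\,\bar c_{m+u}\,c_{m+u+v}\,\bar c_{m+v}\,T(m,u,v),\tag{14}$$

$$T(m,u,v)=\sum_a\bigl[H(a|m)\,H(a+u|m+u)\,H(a+u|m+u+v)\,H(a|m+v)\bigr]^{1/2}.$$

The four values of $\xi$ in this product have the form $\bar\xi\pm\frac12(1-f)u\pm\frac12fv$. For any quadratic form $q$, the sum of $q$ over these four vectors is $4q(\bar\xi)+(1-f)^2q(u)+f^2q(v)$. Thus Eq. (11) gives, for every nonzero term of Eq. (14),

$$T(m,u,v)\le Cn^{-g/2}e^{-c(|u|^2+|v|^2)/n}.\tag{15}$$

The cubes are at positive distance from each other. Terms involving more than one cube therefore have an exponentially small sum.

In the remaining terms, $u=K_\alpha j$ and $v=K_\alpha j'$ with $j,j'\in\mathbb Z^g$, and the product of the four amplitudes is $|c_m|^4e^{2\pi ij^TXj'}$. For fixed $j$ and $j'$, Eqs. (11) and (12) turn the sum over $a$ into a Gaussian integral:

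$$T(m,u,v)=(1+o(1))\frac{\sqrt{\det M_p}}{(4\pi s)^{g/2}}\exp\Bigl[-\pi y\,j^TY_\alpha(p)j-\frac\pi y\,j'^TY_\alpha(p)j'\Bigr].$$

For fixed $j$ and $j'$, all four points lie in $n\Omega_\alpha$ except for a vanishing fraction of the values of $m$. Equation (15) allows us to sum over $j$ and $j'$ by dominated convergence.

For any $Z>0$, Poisson summation in $j'$ gives

$$\sum_{j,j'}e^{-\pi yj^TZj-\pi j'^TZj'/y+2\pi ij^TXj'}=\frac{y^{g/2}}{\sqrt{\det Z}}\,\Theta_{\Lambda_{X,Z}}(y).$$

We apply this with $Z=Y_\alpha(p)$, for which $\sqrt{\det Z}=(4\pi)^{-g/2}|\det L_\alpha|\sqrt{\det M_p}$. Using $|\det K_\alpha|\sim n^{g/2}|\det L_\alpha|$ and $y/(f(1-f))\sim f^{-2}$, we arrive at

$$\operatorname{Tr}\phi_k^2=\frac{1+o(1)}{V(fn)^g}\sum_\alpha\sum_{m\in n\Omega_\alpha}|c_m|^2\,\Theta_{\Lambda_{X,Y_\alpha(m/n)}}(y).$$

As $D_k\sim(fn)^g/g!$, it follows that

$$R_k(\phi)\longrightarrow\frac1{g!\,V^2}\sum_\alpha\int_{\Omega_\alpha}\Theta_{\Lambda_{X,Y_\alpha(p)}}(y)\,dp .\tag{16}$$

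The simplex has volume $1/g!$. We can choose the cubes so that $V$ is arbitrarily close to $1/g!$ and $Y_\alpha(p)$ is uniformly close to $Y$ on each $\Omega_\alpha$. The right-hand side of Eq. (16) then tends to $\Theta_\Lambda(y)$ for every $y$. The vectors do not depend on the cut, so a diagonal choice gives one sequence that works for $k=\lfloor f_0n\rfloor$ with every rational $f_0\in(0,1)$. Monotonicity of $R_k$ in $k$ and continuity of $\Theta_\Lambda$ extend the conclusion to all cuts. $\square$

## VI. Maximal Entanglement for $d=5$ and $d=13$

Combining the two constructions gives our main result.

**Theorem 4.** *Let $d=5$ and $\Lambda=E_8$, or let $d=13$ and $\Lambda$ be the Leech lattice. Along every cut of ratio $y\in[1,\infty)$,*

$$\lim_{n\to\infty}R^{\min}_{n,k}=\Theta_\Lambda(y).$$

*Equivalently, the maximal Rényi-2 entanglement entropy of a symmetric state is*

$$\log D_k-\log\Theta_\Lambda(y)+o(1).$$

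*A single sequence of states attains this value, up to $o(1)$, for every such $y$.*

*Proof.* Theorem 3 gives $\limsup R^{\min}_{n,k}\le\Theta_\Lambda(y)$, with a sequence independent of $y$.

For the converse, take minimizers along a subsequence on which $R^{\min}_{n,k}$ tends to its lower limit. Their rescaled purities are bounded, so Theorem 2 supplies a measure $\mu$ with $\liminf R^{\min}_{n,k}=\int G_y\,d\mu$. Let $F$ be as in Theorem 1. Since $\mu-\delta_0$ is positive and $\hat\mu=\mu$,

$$\int G_y\,d\mu-1\ \ge\ \int F\,d(\mu-\delta_0)\ =\ \int\hat F\,d\mu-F(0)\ \ge\ \hat F(0)-F(0)\ =\ \Theta_\Lambda(y)-1.\qquad\square$$

The two theta functions are the modular forms $E_4$ and $E_4^3-720\Delta$, evaluated at $iy$. At the balanced cut, where Eq. (5) gives the generic value $2$, the limits are

$$E_4(i)=\frac{3\,\Gamma(1/4)^8}{(2\pi)^6}=1.4557\ldots\quad(d=5),\qquad\quad\frac7{12}E_4(i)^3=1.7996\ldots\quad(d=13).$$

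The minimum here is over all symmetric states, with no assumption of periodicity or any other structure.

## VII. Maximal Entanglement of Qubits

For qubits, a polynomial of degree seven almost matches the triangular lattice. The use of Laguerre polynomials with prescribed double roots is borrowed from Cohn and Elkies [20].

**Theorem 5.** *Let $d=2$. Along every cut of ratio $y\in[1,\infty)$,*

$$\liminf_{n\to\infty}R^{\min}_{n,k}\ \ge\ 1+0.1593\,e^{-3.639(y-1)},$$

$$\limsup_{n\to\infty}R^{\min}_{n,k}\ \le\ \Theta_\triangle(y)\ \le\ 1+0.1596\,e^{-3.627(y-1)}.$$

*Proof.* The upper bound follows from Theorem 3. Indeed, $\Theta_\triangle(1)=1.15959\ldots$, and every nonzero $x\in\triangle$ has $\pi|x|^2\ge2\pi/\sqrt3>3.627$.

For the lower bound, take $\mu$ as in the proof of Theorem 4 and put $u=2\pi|x|^2$. Let $L_j$ be the Laguerre polynomials. In the plane, $L_j(u)e^{-u/2}$ is an eigenfunction of the Fourier transform with eigenvalue $(-1)^j$. Therefore

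$$\int L_j(u)e^{-u/2}d\mu=0\qquad\text{for odd }j.\tag{17}$$

Consider the polynomial

$$h(u)=(4u-29)^2(u-23)^2\bigl(u^3+\tfrac{23}2u^2+b_1u+b_0\bigr)=\sum_{j=0}^7h_jL_j(u).\tag{18}$$

The product of its first two factors is $16u^4-968u^3+19977u^2-161414u+444889$. From $u^i=i!\sum_j(-1)^j\binom ijL_j(u)$, we find $h_6=0$ and

$$\begin{aligned}h_4&=384\,b_0-13632\,b_1+1301916,\\ h_2&=24834\,b_0-83434\,b_1-1493713,\\ h_0&=318005\,b_0+220611\,b_1+3981491.\end{aligned}$$

Choose $b_0$ and $b_1$ as the solution of $h_2=h_4=0$. Then $420.83<b_0<420.84$ and $107.35<b_1<107.36$. In particular, $h\ge0$ on $[0,\infty)$, and

$$\frac{h(0)}{h_0}=\frac{444889\,b_0}{h_0}>1.1593.\tag{19}$$

By Eq. (17) and $\mu\ge\delta_0$,

$$h_0\int e^{-u/2}d\mu=\int h(u)e^{-u/2}d\mu\ge h(0).$$

Thus the positive measure $\nu=e^{-u/2}(\mu-\delta_0)$ has total mass $\kappa>0.1593$. This proves the case $y=1$.

Equation (17) with $L_1(u)=1-u$ also gives $\int u\,d\nu=\kappa+1$. By Jensen's inequality,

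$$\int G_y\,d\mu-1=\int e^{-(y-1)u/2}d\nu\ \ge\ \kappa\exp\Bigl[-\frac{y-1}2\Bigl(1+\frac1\kappa\Bigr)\Bigr].$$

For $y\ge1$ the right-hand side increases with $\kappa$, and $(1+1/0.1593)/2<3.639$. $\square$

Cohn and Kumar [11] conjectured that their bound is also sharp for the triangular lattice. Given a planar radial Schwartz function satisfying Eq. (4) with $\Lambda=\triangle$, the proof of Theorem 4 applies unchanged and gives $R^{\min}_{n,k}\to\Theta_\triangle(y)$ for qubits. We do not construct such a function, and none of our theorems assumes one.

## VIII. Entanglement Phases and Permutation Symmetry

We return to the two features of the maximally entangled phase described in Section III. Both are excluded for every fixed $d$.

**Theorem 6.** *Let $d\ge2$ be fixed.*

*(a) Along every cut of ratio $y\in[1,\infty)$,*

$$\liminf_{n\to\infty}R^{\min}_{n,k}>1,\qquad\quad\liminf_{n\to\infty}\Bigl[\log D_k-\max_\phi S(\phi_k)\Bigr]>0.$$

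*(b) There are $C$ and $n_0$, depending only on $d$, with the following property. Let $n=2k\ge n_0$, let $|\phi\rangle\in\mathcal H_n$ be any unit vector, and let $t$ be an integer with $1\le t\le n/4$. Then at least a fraction $t/n$ of the eigenvalues of $D_k\phi_k$ on $\mathcal H_k$ are at most*

$$C\sqrt{R_k(\phi)\,t/n}.$$

*Proof of (a).* If the first lower limit were $1$, Theorem 2 would give a measure $\mu\ge\delta_0$ with $\int G_y\,d\mu=1$. This forces $\mu=\delta_0$, which is not its own Fourier transform.

Suppose next that $\log D_k-S(\phi_k)\to0$ along a sequence of states. We construct nearby states with $R_k\to1$, which contradicts the first statement.

Pinsker's inequality gives $\|\phi_k-\Pi_k/D_k\|_1\to0$. The operators $D_k[z]^{\otimes k}dz$ form a measurement, so $Q(z)=D_k\operatorname{Tr}(\phi_k[z]^{\otimes k})$ satisfies $\int|Q-1|\,dz\to0$. On the set $B=\{Q>2\}$ we then have $\int_BQ\,dz\to0$. Also, $[z]^{\otimes n}\le[z]^{\otimes k}\otimes I$ implies

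$$|\langle z^{\otimes n}|\phi\rangle|^2\le Q(z)/D_k.$$

Let $O=D_n\int_B[z]^{\otimes n}dz$, so that $0\le O\le\Pi_n$. Then

$$\|O|\phi\rangle\|^2\le\langle\phi|O|\phi\rangle\le\frac{D_n}{D_k}\int_BQ\,dz\longrightarrow0.$$

Put $|\psi\rangle=(\Pi_n-O)|\phi\rangle=D_n\int_{B^c}[z]^{\otimes n}|\phi\rangle\,dz$. For unit vectors $a\in\mathcal H_k$ and $b\in\mathcal H_{n-k}$, the Cauchy–Schwarz inequality gives

$$|\langle a\otimes b|\psi\rangle|\le D_n\sqrt{2/D_k}\;(D_kD_{n-k})^{-1/2}.$$

Hence $D_k\|\psi_k\|_\infty\le2D_n^2/(D_kD_{n-k})=O(1)$. After normalizing $\psi$, we obtain

$$R_k(\psi)-1\le D_k\,\|\psi_k-\Pi_k/D_k\|_\infty\,\|\psi_k-\Pi_k/D_k\|_1\longrightarrow0.\qquad\square$$

*Proof of (b).* The reduced state on slightly more than half of the qudits has a large kernel. We transfer this kernel to the balanced cut.

Put $j=k+t\le3n/4$, and define on $\mathcal H_j$

$$\sigma=\Pi_j(\phi_k\otimes I^{\otimes t})\Pi_j,\qquad\Xi=D_j\phi_j-D_k\sigma.$$

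We have $\operatorname{Tr}(\sigma[z]^{\otimes j})=\operatorname{Tr}(\phi_k[z]^{\otimes k})$. With the notation of Section IV, it follows that $\operatorname{Tr}(\Xi[z]^{\otimes j})=\sum_l(\beta_l(j)-\beta_l(k))P_l(z)$. By Eq. (3),

$$\operatorname{Tr}\Xi^2=D_j\sum_{l\le j}w_l\,\frac{\beta_l(j)}{\beta_l(n)}\Bigl(1-\frac{\beta_l(k)}{\beta_l(j)}\Bigr)^2.$$

Let $n$ be large and $l\le n^{3/5}$. Equation (8) gives $\beta_l(j)/\beta_l(n)\le2e^{-l^2/3n}$, and Eq. (2) gives

$$0\le1-\frac{\beta_l(k)}{\beta_l(j)}\le\ln\frac{\beta_l(j)}{\beta_l(k)}=\int_k^j\sum_{i=1}^l\frac{2i+g-1}{(x+1-i)(x+g+i)}\,dx\le\frac{Ctl^2}{n^2}.$$

The terms with $l>n^{3/5}$ add at most $CD_ne^{-cn^{1/5}}\le n^{-2}$ to the sum. Using $x^2e^{-x/3}\le Ce^{-x/4}$ for $x\ge0$, we obtain $\operatorname{Tr}\Xi^2\le CD_j(t/n)^2\,\Theta_\phi(1/4)$.

Set $k'=\lceil4n/5\rceil$. Equations (9) and (1) and monotonicity give $\Theta_\phi(1/4)\le2R_{k'}\le CR_{n-k'}\le CR_k$. Therefore

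$$\operatorname{Tr}\Xi^2\le CD_j\,(t/n)^2R_k(\phi).\tag{20}$$

Let $\Pi'$ be the projection onto the kernel of $\phi_j$ in $\mathcal H_j$, and let $r$ be its rank. The complement of the $j$ qudits has $k-t$ qudits, so $\phi_j$ has rank at most $D_{k-t}$. Consequently

$$\frac r{D_j}\ge1-\frac{D_{k-t}}{D_{k+t}}\ge1-\frac{k-t+1}{k+t+1}\ge\frac{2t}n.\tag{21}$$

Trace out $t$ qudits and set $\omega=(D_k/D_j)\operatorname{Tr}_t\Pi'$. Since $\operatorname{Tr}_t\Pi_j=(D_j/D_k)\Pi_k$, we have $0\le\omega\le\Pi_k$ and $\operatorname{Tr}\omega\ge2tD_k/n$. By Eqs. (20) and (21),

$$\frac{\operatorname{Tr}(\omega D_k\phi_k)}{\operatorname{Tr}\omega}=\frac{D_k\operatorname{Tr}(\Pi'\sigma)}r=-\frac{\operatorname{Tr}(\Pi'\Xi)}r\le\sqrt{\frac{\operatorname{Tr}\Xi^2}r}\le C\sqrt{\frac{R_k(\phi)\,t}n}.$$

By Markov's inequality, at least half of the trace of $\omega$ lies on eigenvectors of $D_k\phi_k$ whose eigenvalues are at most twice this bound. Each eigenvector carries weight at most $1$. There are thus at least $tD_k/n$ of them. $\square$

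Suppose that a random symmetric state is conditioned on $R_{n/2}\le s$, for any fixed $s$ for which this event is possible. Part (b) shows that, for every small $x>0$, a fraction at least $cx^2/s-1/n$ of the rescaled eigenvalues lies in $[0,x]$. Hence the spectrum does not detach from zero at any value of $s$. Since the theorem holds state by state, the conclusion applies however rare the event is.

## IX. Where Do These States Occur in Physics?

The function $z\mapsto\langle\phi|z^{\otimes n}\rangle$ is a homogeneous polynomial of degree $n$. For qubits, it is a wave function in the lowest Landau level on a sphere, and its zeros are vortices. Near its upper critical field, a type-II superconductor selects the lowest-Landau-level wave function $\Psi$ that minimizes the *Abrikosov ratio* $\langle|\Psi|^4\rangle/\langle|\Psi|^2\rangle^2$ [21]. Among lattices with one vortex per cell, the triangular lattice is optimal, with ratio $\Theta_\triangle(1)=1.15959\ldots$ [22, 23]. Our bounds allow an arbitrary arrangement of vortices.

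**Theorem 7.** *(a) Let $\mathcal B_{n,d}$ be the minimum of $\int|\Psi|^4dz/(\int|\Psi|^2dz)^2$ over nonzero homogeneous polynomials $\Psi$ of degree $n$ on $\mathbb C^d$. For fixed $d$,*

$$\mathcal B_{n,d}=(1+o(1))\,R^{\min}_{n,\lfloor n/2\rfloor}.$$

*In particular, $\mathcal B_{n,5}\to E_4(i)$ and $\mathcal B_{n,13}\to\frac7{12}E_4(i)^3$, and all limit points of $\mathcal B_{n,2}$ lie in $[1.1593,\,1.1596]$.*

*(b) Let $\Psi\not\equiv0$ be an entire function on $\mathbb C$ such that $\rho(x)=|\Psi(x)|^2e^{-\pi|x|^2}$ is doubly periodic, with any period cell and any number of zeros in it. Then the averages over a cell satisfy*

$$\langle\rho^2\rangle>1.1593\,\langle\rho\rangle^2.$$

*Proof.* (a) Normalize $\Psi(z)=\langle\phi|z^{\otimes n}\rangle$ with $\phi$ a unit vector. By Eq. (3), $D_n|\Psi|^2=\sum_l\beta_l(n)P_l$, so the ratio equals $\sum_lw_l\beta_l(n)$. For $l\le n^{3/5}$, Eq. (8) shows that both $\beta_l(n)$ and $\beta_l(\lfloor n/2\rfloor)/\beta_l(n)$ equal $(1+o(1))e^{-l^2/n}$. The remaining terms are negligible, as in the derivation of Eq. (9). Thus the ratio is $(1+o(1))R_{\lfloor n/2\rfloor}(\phi)$ uniformly in $\phi$, and Theorems 4 and 5 apply.

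(b) Expand $\rho(x)=\sum_\xi\rho_\xi e^{2\pi i\xi\cdot x}$. The coefficients decay faster than any power, because $\rho$ is smooth. For $v\in\mathbb C$, put $s=\pi|v|^2/2$. Then

$$e^s\rho(x+v/2)\,\rho(x-v/2)=e^{-2\pi|x|^2}\,\bigl|\Psi(x+v/2)\,\Psi(x-v/2)\bigr|^2 .$$

Average this identity over $x$ in a cell and over the direction of $v$. The product $\Psi(x+v/2)\Psi(x-v/2)$ is an even entire function of $v$. Hence the right-hand side becomes a power series in $s^2$. The left-hand side becomes $\sum_\xi|\rho_\xi|^2e^sJ_0(2\pi|\xi||v|)$, where $J_0$ is the Bessel function.

Now use the generating function $e^sJ_0(2\sqrt{us})=\sum_jL_j(u)s^j/j!$ with $u=2\pi|\xi|^2$. Comparing Taylor coefficients gives

$$\sum_\xi|\rho_\xi|^2L_j(2\pi|\xi|^2)=0\qquad\text{for odd }j.$$

With the polynomial $h$ of Eq. (18), it follows that

$$h_0\langle\rho^2\rangle=\sum_\xi|\rho_\xi|^2\,h(2\pi|\xi|^2)\ge h(0)\,\langle\rho\rangle^2.$$

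Equation (19) completes the proof. $\square$

## X. Summary and Discussions

For fixed local dimension and a cut in a fixed ratio, the least rescaled purity of a permutation-symmetric state is asymptotically bounded below by a linear programming bound in $\mathbb R^{2(d-1)}$ and above by the theta function of any symplectic lattice. The bounds coincide for $d=5$ and $d=13$, and they differ by less than $0.03\%$ for qubits at the balanced cut. For every fixed $d$, we also excluded the flat spectrum and, at the balanced cut, the detached spectrum of the maximally entangled phase.

Our exact values concern the Rényi-2 entropy. For the von Neumann entropy we proved only that the deficit is positive, and it would be interesting to know whether the same lattices are optimal. For local dimensions other than $5$ and $13$, we have not determined the limit of $R^{\min}_{n,k}$. For qubits, Section VII reduces it to the sharpness of the planar Cohn–Kumar bound.

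Finally, Theorem 6 does not rule out transitions of a different kind. The generic purity corresponds to a measure that is uniform away from the origin, whereas the purity of our optimal states corresponds to a lattice. This suggests that a random symmetric state conditioned on high entanglement may crystallize. Whether that happens at a sharp value of the purity is a natural next question.
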